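# Agents with Simple Sensors Freeze without a Blind-Zone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barel, Dagès, Manor and Bruckstein studied oblivious planar agents that periodically draw random headings and advance continuously while their back half-plane is empty. They proved gathering within radius $\delta$ in expected time $O(1/\delta)$ when the sensors have a blind-zone of radius $\delta$, and suggested that this zone is necessary. We determine what happens without it, allowing the sliding motions that the discontinuous law requires. From any distinct initial positions, the $n$ agents almost surely converge, and every vertex of the limiting convex hull holds two agents that have collided and can never move again. The limit is a single point if and only if $n\le3$. Consequently, for each fixed start with $n\ge4$, gathering with a small blind-zone takes expected time $\Omega(1/(\delta\log(1/\delta)))$, and this is the exact order for $n=4,5$. Large random swarms without a blind-zone hardly contract at all. If the agents start uniformly in the unit square, then with probability tending to one only $n^{1/2+o(1)}$ of them ever move, and their hull always covers all but $n^{-1/2+o(1)}$ of the square. A uniform disc likewise loses a vanishing fraction of its area.

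## 1. Introduction

This paper concerns the limits of a randomized gathering rule of Barel, Dagès, Manor and Bruckstein [1]. Identical memoryless agents draw new headings once per unit of time. In the continuous version of the rule, an agent advances while it senses nobody behind it, and its sensor ignores agents within distance $\delta$. It is proved in [1] that, for $0<\delta\le1$, a swarm of $n$ agents and diameter $D$ gathers in a disc of radius $\delta$ in expected time at most $C(n)(1+D/\delta)$. The blind-zone was introduced to avoid deadlock, and the growth of this bound as $\delta\to0$ led the authors to suggest that it is indispensable. They prove no lower bound, and we know of no later published one for this rule.

Gathering under weak sensing is surveyed in [2]. The closest negative results concern deterministic disc-shaped robots with a binary line-of-sight sensor. Daymude, Harasha, Richa and Yiu [3] built deadlocked starting states from mutually blocking pairs, and Steinberg and Solovey [4] showed that no controller in that model aggregates every swarm. These results exhibit particular bad starts, and [3] reports that noise helps robots escape from them. Here the deadlock also consists of pairs, but the random headings themselves produce it, from every start.

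We prove three results. First, without a blind-zone, two or three agents almost surely converge to a point, and four or more almost surely do not (Theorem 3). Second, for four or more agents the dependence on $\delta$ in [1] cannot be improved by more than a logarithm, whatever the distinct starting positions. For four or five agents it improves by exactly that logarithm (Theorem 8).

Third, one might hope that without a blind-zone the swarm at least becomes small before it stops. We rule this out for the uniform start in a square used in the simulations of [1]. The hull is pinned at a distance of order $n^{-1/2}$ from each corner, and almost every agent remains forever where it started. Corners are not essential, since a disc also freezes (Theorem 9).

## 2. The Model

### 2.1. Sensing

There are $n\ge2$ agents with positions $p_i\in\mathbb R^2$, initially distinct, and unit headings $u_i$. Write $d_{ij}=|p_i-p_j|$. Agent $j$ is *in front of* $i$ if $u_i\cdot(p_j-p_i)>0$, and *behind* $i$ if this product is negative. Put
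$$g_i=\min_{j\ne i}u_i\cdot(p_j-p_i).$$

### 2.2. Timing and the Motion Law

A *round* is an interval $[t,t+1)$ with integer $t\ge0$. At its start all headings are drawn independently and uniformly. Almost surely no two are parallel or opposite, and we assume this throughout. Paths are Lipschitz, and for almost every time $\dot p_i=s_iu_i$ with $s_i\in[0,1]$, where
$$
s_i=\begin{cases}0&\text{if some }j\text{ with }d_{ij}>\delta\text{ is behind }i,\\ 1&\text{if every }j\ne i\text{ is in front of }i\text{ or has }d_{ij}<\delta.\end{cases}\tag{1}
$$
This is the law of [1], except that intermediate speeds are allowed on the boundary of the sensing region, in the manner of Filippov [5]. They are needed when that boundary rests on another moving agent. For $\delta>0$ our results hold for every solution that does not anticipate future headings.

For $\delta=0$, the law says that $s_i=1$ if $g_i>0$ and $s_i=0$ if $g_i<0$. Call a motion *$\eta$-approximate* if $s_i=1$ when $g_i>\eta$ and $s_i=0$ when $g_i<-\eta$. A solution with blind-zone $\delta$ is $\delta$-approximate. A simulation with $\delta=0$ and time-step $dt$ is $2dt$-approximate.

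**Lemma 1.** *Let $\delta=0$, fix the headings of a round, and put $\kappa=\max_{i\ne j}|u_i\cdot u_j|<1$. From each configuration there is exactly one solution. An $\eta$-approximate motion in which every agent starts within $\eta$ of its position in this solution stays within $4\eta/(1-\kappa)$ of it during the round. The same holds if prescribed agents are held motionless.*

The proof is in Appendix A. In particular, the process with $\delta=0$ is the limit of its simulations. Part (a) of the next lemma is from [1].

**Lemma 2.** *Let $\psi$ be the angle between $u_i$ and $u_j$. Parts (c)–(e) assume $\delta=0$.*

- (a) *$\max(d_{ij},\delta)$ never increases.*
- (b) *If $\max(d_{ij},\delta)\le d$ at the start of a round, then $i$ travels at most $2d/|\sin\psi|$ in it.*
- (c) *If, within a round, $i$ travels $\ell$ while $j$ is motionless, then $d_{ij}^2$ decreases by at least $\ell^2$.*
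- (d) *If $g_i\ge g$ at the start of a round, with $0<g\le2$, then every $d_{ij}^2$ decreases by at least $g^2/2$ in it.*
- (e) *While an agent is in the interior of the hull, it neither moves nor affects the others.*

*Proof.* We have
$$(d_{ij}^2)'=-2s_i\,u_i\cdot(p_j-p_i)-2s_j\,u_j\cdot(p_i-p_j),$$
and both terms are nonpositive when $d_{ij}>\delta$. This gives (a). For (b), agent $i$ stays within $d$ of the line along which $j$ moves. For (c), whenever $i$ moves, $u_i\cdot(p_j-p_i)$ is at least the distance it has yet to travel. For (d), $g_i\ge g-2s$ at time $s$ into the round; integrate over $0\le s\le g/2$. For (e), an interior agent always has someone behind it. It is in front of $i$ when all the others are, and behind $i$ only when another is. Now use uniqueness. ∎

When $\delta=0$, two agents that *collide*, meaning that they occupy the same point, never move again, by (b) with $d=0$. We call them a *stuck pair*. Almost surely no three agents ever coincide, since three independent random lines through points that are not all equal are almost surely not concurrent.

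## 3. Deadlock from Every Start

**Theorem 3.** *Let $\delta=0$ and let the initial positions be distinct. Almost surely all agents converge, and every vertex of the hull of their limits holds a pair that collided in finite time. Almost surely the limit is a single point if $n\le3$, and is not a single point if $n\ge4$.*

### 3.1. Preliminaries

The first lemma gives a set of headings, of probability bounded below, under which a group cannot block itself.

**Lemma 4.** *At the start of a round, let $G$ be a set of agents at distinct points, let $u$ be a unit vector, and let $0<\eta<1/2$. There is an event of probability at least $c(n,\eta)>0$, determined by the headings of $G$, on which these headings are within angle $\eta$ of $u$. On this event, until the round ends or two agents of $G$ collide:*

- (i) *for any two agents $i,j$ of $G$, agent $i$ travels at most $2n^3d_{ij}/\eta$, with $d_{ij}$ measured at the start of the round;*
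- (ii) *every nonempty $G'\subseteq G$ contains an agent that has all other members of $G'$ in front of it.*

On this event we say that $G$ is *aimed along $u$ with tolerance $\eta$*.

*Proof.* The arc of half-width $\eta$ about $u$ has an open subarc of length $2\eta/n^2$ containing no direction $\pm(p_j-p_i)$ with $i,j\in G$. The left-to-right order of $G$ is the same when viewed along any direction in this subarc. Number the agents from left to right, cut the subarc into $2n$ equal parts, and require the heading angles $\theta_1<\theta_2<\cdots$ to lie in alternate parts.

For $i<j$, put $\psi=\theta_j-\theta_i\ge\eta/n^3$. The two forward rays cross, so
$$p_j-p_i=\alpha u_i-\beta u_j,\qquad 0<\alpha,\beta\le d_{ij}/\sin\psi,$$
where $\alpha,\beta$ are the distances left to the crossing. Agent $i$ moves only if $\alpha\ge\beta\cos\psi$, and $j$ only if $\beta\ge\alpha\cos\psi$. The smaller of $\alpha,\beta$ therefore cannot decrease while it is negative. Hence $\alpha,\beta\ge0$ throughout, which proves (i).

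Let $u(\theta)$ be the unit vector of angle $\theta$. On the arc,
$$\frac{u(\theta)\cdot(p_j-p_i)}{\cos(\theta-\theta_i)}=\alpha-\beta\big(\cos\psi+\sin\psi\tan(\theta-\theta_i)\big).$$
Before a collision, this is a positive constant or is strictly decreasing in $\theta$. So if $j$ is at least as low as $i$ in one direction of the arc, it is strictly lower in all later directions.

If (ii) fails, choose for each $i\in G'$ a minimizer $f(i)\ne i$ of $u_i\cdot p$ over $G'$. By the last paragraph, $f$ is nondecreasing. A nondecreasing map of a finite ordered set into itself has a fixed point, a contradiction. ∎

**Lemma 5.** *Suppose the diameter $D$ at the start of a round is less than $1/n$. Suppose a nonempty set $F$ of agents stays motionless, and the set $G$ of all others is aimed along $u$ with tolerance $\eta$. Put $h=\min_{j\in F}u\cdot p_j$. Then either two agents of $G$ collide, or each ends the round within $2n\eta D$ of the projection of its starting point onto the half-plane $\{u\cdot p\ge h\}$.*

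*Proof.* Assume there is no collision. By Lemma 2(c), each agent travels at most $D$, so it moves at most $\eta D$ perpendicular to $u$. Its level $u\cdot p_i$ is nondecreasing, and is at most $h+\eta D$ whenever it moves.

It remains to show that all final levels are at least $h-n\eta D$. If not, then at every time in the round there is a gap longer than $\eta D$ between consecutive levels not exceeding $h$. Apply Lemma 4(ii) to the agents below the gap. The agent it provides also has everyone above the gap in front of it, so it moves at unit speed. The total travel is then at least $1>nD$, which is impossible. ∎

In the next two lemmas, $n\ge4$, a pair is stuck at the origin, and $r_1\ge r_2>0$ are the two largest distances of other agents from it.

**Lemma 6.** *If there is no other stuck pair, $r_1<1/(2n)$ and $r_1\le Kr_2$, then another collision occurs within five rounds with probability at least $c(n,K)>0$.*

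*Proof.* Let agents 1 and 2 be at $z_1,z_2$, with $|z_i|=r_i$, and let $\gamma\in[0,\pi]$ be the angle from $z_2$ to $z_1$. Take the rays from the origin at angles $\gamma/3,2\gamma/3,\gamma$ from $z_2$ toward $z_1$. For each, take the closed half-plane bounded by its line, on the side of increasing angle. Successive projections onto these half-planes fix $z_1$ and carry $z_2$ to $\lambda z_1$, where $1/(8K)\le\lambda\le1$.

Realize these projections in three rounds by Lemma 5, with $F$ the stuck pair and a small tolerance $\eta$. Put $\epsilon=4n\eta r_1$. Projections are 1-Lipschitz, so, barring a collision, agents 1 and 2 are now within $3\epsilon$ of $z_1$ and $\lambda z_1$.

In the fourth round let agent 2 head away from the origin, which has probability $1/2$ and keeps it motionless. Add it to $F$ and aim the rest along $-z_1/r_1$ with tolerance $\eta$. Barring a collision, agent 1 ends within $7\epsilon$ of $\lambda z_1$, so $d_{12}\le10\epsilon$.

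In the fifth round aim all agents except the stuck pair along $-z_1/r_1$, with tolerance $\eta'=1/(128nK)$. If there is still no collision, Lemma 5 forces agent 1 to travel at least $r_1/(8K)-7\epsilon-r_1/(32K)$. Lemma 4(i) allows at most $20n^3\epsilon/\eta'$. These bounds conflict when $\eta$ is small in terms of $n$ and $K$. ∎

**Lemma 7.** *There is an absolute constant $K$ such that, once $r_1\le1$, almost surely $r_1\le Kr_2$ at infinitely many integer times.*

*Proof.* We use a recurrence argument of Lamperti's type [6]. For the two farthest agents, let $\theta_1,\theta_2$ be the angles between their headings and their directions to the origin. Put $\phi_i=|\sin\theta_i|$ if $\cos\theta_i>0$, and $\phi_i=1$ otherwise. These variables are independent and identically distributed.

Radii never increase, and the new radii of these two agents are at least $\phi_1r_1$ and $\phi_2r_2$. The farthest agent moves at unit speed while $u_1\cdot p_1<-r_2$, so its new radius is at most $\phi_1r_1+r_2$. Thus $Z=r_1/r_2$ changes in one round to
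$$Z'\le\frac{Z\phi_1+1}{\min(Z\phi_1,\phi_2)}\le\frac{2Z}{\phi_1\phi_2}.$$

Put $X=\log Z$ and $X'=\log Z'$. On the event $\{\phi_1,\phi_2\ge e^{-X/2}\}$, we have
$$X'\le X+\log(\phi_1/\phi_2)+e^{-X/2}.$$
There the middle term is symmetric and at most $X/2$ in modulus, and for large $X$ its second moment is bounded below. The complementary event has probability $O(e^{-X/2})$. Taylor's formula on the first event and Cauchy–Schwarz on the second give
$$\mathbb E\sqrt{X'}\le\sqrt X-cX^{-3/2}\qquad(X\ge X_0)$$
for absolute constants $c,X_0>0$.

Until $X<X_0$, the process $\sqrt X$ is a nonnegative supermartingale. It is therefore almost surely bounded, with summable expected decrements. Both can hold only if $X<X_0$ eventually occurs. Restarting the argument proves the lemma. ∎

### 3.2. Proof of Theorem 3

All distances converge, so the configuration approaches a limiting shape up to isometry. Let $G$ be the set of agents at one vertex of its hull; if the shape is a point, $G$ contains everyone. The diameter of $G$ tends to zero. Moreover, for some rational $g\in(0,1)$ and at all large integer times, there is a unit vector $u$ with
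$$u\cdot(p_k-p_i)\ge g\qquad(i\in G,\ k\notin G).$$
There are countably many choices of $(G,g)$, so we may fix one. Choose $\eta$ small in terms of $g$ and the initial diameter. Then an agent of $G$ heading within $\eta$ of $u$ has all outsiders in front by at least $g/2$, and keeps them in front for time $g/4$.

If $G$ is a singleton, it draws such a heading infinitely often, by the conditional Borel–Cantelli lemma. Lemma 2(d) then contradicts convergence of the distances. So $|G|\ge2$.

Suppose no two agents of $G$ ever collide. Then $G$ is aimed along $u$ infinitely often. In such a round its total travel is at least $g/4$ by Lemma 4(ii), yet it tends to zero by Lemma 4(i). Hence $G$ contains a stuck pair.

If the shape is a point, all agents converge to that pair. Otherwise there are stuck pairs at two distinct points. Each agent's distances to these points converge, and continuity of its path gives convergence of its position. For $n\le3$ there cannot be two pairs, so the limit is a point.

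Finally, let $n\ge4$ and suppose the limit is a point. Then exactly one pair is ever stuck. By Lemma 7 the hypotheses of Lemma 6 hold infinitely often, so a second collision occurs almost surely. This is a contradiction. ∎

## 4. The Cost of a Small Blind-Zone

Let $T_\delta$ be the first time at which all agents lie in a disc of radius $\delta$.

**Theorem 8.** *Fix $n\ge4$ and distinct initial positions. For every $\epsilon>0$ there is $c>0$ such that, for all small $\delta$,*
$$\Pr\Big(T_\delta\ge\frac{c}{\delta\log(1/\delta)}\Big)\ge1-\epsilon .$$
*If $n\in\{4,5\}$, then $\mathbb ET_\delta=\Theta(1/(\delta\log(1/\delta)))$ as $\delta\to0$. The constants may depend on the initial configuration.*

*Proof.* **Lower bound.** Use the same headings for all $\delta\ge0$. By Theorem 3, at an almost surely finite integer stopping time $t_0$, the swarm with $\delta=0$ has two stuck pairs at some distance $D_*>0$. By Lemma 1, up to time $t_0$ the swarm with blind-zone $\delta$ is within $K\delta$ of it. Here $K\ge1$ is finite, independent of $\delta$, and determined by the rounds before $t_0$.

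Each of the two pairs thereafter has diameter at most $2K\delta$. By Lemma 2(b), each of its agents travels in a round, on average, at most
$$\mathbb E\min(1,4K\delta/|\sin\psi|)\le CK\delta\log(1/\delta).$$
Choose one agent from each pair. If $\delta\le D_*/(8K)$, these two must travel a total of at least $D_*/2$ after $t_0$ before gathering is possible. Markov's inequality bounds the conditional probability of $T_\delta<c/(\delta\log(1/\delta))$ by $CKc/D_*+o(1)$. Take $\delta\to0$ and then $c\to0$, using bounded convergence.

**Upper bound.** Let $n\le5$. We use the nonincreasing Lyapunov function of [1], in the form $\Phi=\sum_{i<j}d_{ij}\mathbf 1\{d_{ij}>\delta\}$. It is at most $10D$, where $D$ is the current diameter.

Suppose first that $D\ge\sqrt\delta$ at the start of a round. The projections onto a diameter have a gap of at least $D/4$, with a set $G$ of one or two agents on one side. Condition on the headings of $G$ being within $1/16$ of the direction across the gap. For time $t_1=\sqrt\delta/16$, all outsiders remain in front of these agents by at least $D/16>\delta$. During this time each unit of travel by $G$ reduces $\Phi$ by at least $1/16$. A singleton travels $t_1$.

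For $G=\{i,j\}$, put $a=u_i\cdot(p_j-p_i)$ and $b=u_j\cdot(p_i-p_j)$. Initially $a+b\ge0$ for at least one of the two ways of assigning a given pair of headings. The sum decreases by $1-\cos\psi$ per unit of travel. One of the agents has unit speed unless $d_{ij}\ge\delta$ and $a,b\le0$, in which case $|a|+|b|\ge\delta\sin\psi$. Thus, when $a+b\ge0$ initially, the total travel is at least $\min(t_1,\delta/\psi)$. Averaging over $\psi$, the expected decrease of $\Phi$ is at least $c\delta\log(1/\delta)$. This phase lasts $O(1/(\delta\log(1/\delta)))$ rounds in expectation.

For the remaining phase we follow [1]. Some hull vertex $i$ has a cone of inward normals of angle at least $2\pi/5$. With probability at least $1/10$ its heading lies in the middle half of this cone, so $u_i\cdot(p_j-p_i)\ge0.3\,d_{ij}$ for all $j$. It then moves freely for time $\delta/20$: agents initially within $\delta/2$ stay in its blind-zone, and the others stay in front by at least a tenth of their initial distance. If the swarm has not gathered, some $d_{ij}$ exceeds $\delta$, so $\Phi$ drops by at least $\delta/200$. Since $\Phi\le10\sqrt\delta$, this phase takes $O(\delta^{-1/2})$ rounds in expectation. ∎

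## 5. Freezing of Large Random Swarms

**Theorem 9.** *Let $\delta=0$, and let the agents start independently and uniformly in a domain $\Omega$ of unit area. Each of the following holds with probability tending to one as $n\to\infty$.*

- (a) *Let $\Omega=[0,1]^2$ and let $\omega_n\to\infty$. At all times the hull contains $[\omega_n/\sqrt n,\,1-\omega_n/\sqrt n]^2$. The number of agents that ever move, and $n$ times the area of $\Omega$ outside the limiting hull, both lie between*
$$\frac{\sqrt n}{\omega_n(\log n)^{1/3}}\qquad\text{and}\qquad\omega_n\sqrt n .$$
- (b) *Let $\Omega$ be a disc and fix $\beta>0$. At all times the hull contains the concentric disc with $1-\beta$ times the radius.*

The proof rests on a comparison of two speeds. A receding boundary passes very near some motionless agent, which creates a close pair. That pair moves so slowly that, before it can leave, a far closer pair forms. The latter holds the boundary in place forever.

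### 5.1. Preliminaries

Dilate the plane by $L=\sqrt n$, so that agents have unit density and maximal speed $L$. Let $o$ be the centre of $\Omega$. A *height function* is an affine function $\sigma$, with unit gradient $e$, that is nonnegative on $\Omega$ and vanishes at one boundary point $z_\sigma$. We use finitely many, together with a parameter $R$.

- For the square, use $\sigma=(x+y)/\sqrt2$ in the coordinates of each corner. Fix a large $R$, and take $n$ large in terms of $R$.
- For the disc, of radius $\rho$, assume $\beta\le1/10$. Use $\lceil2\pi/\beta\rceil$ equally spaced gradients, and set $R=\beta\rho$.

Constants $c,C$ are absolute for the square and depend only on $\beta$ for the disc. Write $\sigma_{\min}$ for the least height of an agent. Let $\tau$ be the first time at which $\sigma_{\min}\ge R$ for one of the height functions. Set
$$w=R^{-1.9},\qquad T=R^{6.1}.$$

**Lemma 10.** *There is a constant $C_0$ such that, if $\tau>0$, the following hold up to time $\tau$ for each height function.*

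- (G1) *The hull contains the disc of radius $L/3$ about $o$, and lies in that of radius $L$.*
- (G2) *$\sigma_{\min}$ never decreases by more than $1$. Every agent of height at most $R$ started within $C_0R$ of $z_\sigma$.*
- (G3) *If $q\ge C_0$ and $u$ is within angle $1/q$ of $e$, every agent minimizing $u\cdot p$ has height at most $\sigma_{\min}+C_0R/q$.*
- (G4) *Let $i$ start at height at most $R/9$. Let $V_i$ be the disc of radius $w/16$ centred at $w\nu_i/4$, where $\nu_i$ is the unit vector from $p_i(0)$ toward $o$. If $i$ stays within distance $1$ of $p_i(0)$ until time $t$, then $p_i(t)+V_i$ is interior to the hull throughout $[0,t]$.*

The proof is in Appendix B. By (G1), before $\tau$ a moving agent satisfies
$$u_i\cdot(o-p_i)\ge L/3.\tag{2}$$
Call a heading *outward* if $u_i\cdot(o-p_i)\le0$ at the start of the round. This has probability $1/2$, and keeps the agent motionless in that round up to time $\tau$.

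Fix one height function. Let $E$ be the event that $\tau<\infty$ and this function has $\sigma_{\min}(\tau)\ge R$. We shall prove
$$\Pr(E)\le CR^{-0.1}\log R.\tag{3}$$

Let $A$ be the set of agents starting within $C_0R$ of $z_\sigma$, and put $k=\lceil13\log R\rceil$. Let $S$ be the event that:

- $|A|\le CR^2$;
- each agent of $A$ has $k$ others, its *companions*, starting within distance $\log R$ of it;
- at least $cR^2$ agents start at height at most $R/9$ and at mutual distances at least $3$.

Then $\Pr(S)\ge1-C/R$. The first two conditions follow from Chernoff bounds, since each neighbourhood has mean population at least $c\log^2R$. For the third, apply Chebyshev's inequality to the number of occupied unit squares in a grid of spacing $4$.

Let $W$ be the event that, in every round starting before $T$, each agent of $A$ has a companion heading outward. Then $\Pr(S\setminus W)\le CR^2T2^{-k}\le CR^{-0.9}$.

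### 5.2. A Very Close Pair Holds the Hull

**Lemma 11.** *Let $q\ge C_0$, $h+C_0R/q\le R$ and $0<v<1$. Let $M$ count the integer times $t<\tau$ at which $\sigma_{\min}\le h$ and no agent of height at most $h+C_0R/q$ has another within distance $v$. Then*
$$\mathbb E[M\mathbf 1_S]\le Cq^3R^6\log(R/v).$$

*Proof.* Let $r_i$ be the distance from $i$ to its nearest neighbour. On $S$, the quantity
$$\Psi=\sum_{i\in A}\log\max(r_i,v/2)$$
is nonincreasing and can drop by at most $CR^2\log(R/v)$ in total.

At a counted time, let $\varepsilon_i$ be the angle of the arc of headings that put all other agents in front of $i$. By (G2) and (G3), the agents of $A$ with $r_i>v$ satisfy $\sum\varepsilon_i\ge2/q$. With probability $\varepsilon_i/(4\pi)$, the heading of $i$ lies in the middle half of its arc, and then $g_i\ge r_i\sin(\varepsilon_i/4)$. By Lemma 2(d), whose range is now $g\le2L$, its term in $\Psi$ drops by at least $c\varepsilon_i^2$. The expected drop of $\Psi$ is therefore at least $c\sum\varepsilon_i^3\ge c/(q^3R^4)$. Sum over the rounds. ∎

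For $l\ge0$, put
$$q_l=2^lR,\qquad w_l=q_l^{-25},\qquad h_0=R/2,\qquad h_{l+1}=h_l+(C_0+1)2^{-l}.$$
All $h_l$ are below $R-1$. An integer time $t<\tau$ is *$l$-tight* if some agent of height at most $h_l$ has another within distance $w_l$.

**Lemma 12.** *The probability that $S$ and $E$ hold and some time is $0$-tight is at most $C/R$.*

*Proof.* Let $t_0$ be the first $0$-tight time, and $t_{l+1}$ the first $(l+1)$-tight time at or after $t_l$. Consider a pair witnessing $t_l$. Except with probability $2/q_l$, its headings satisfy $|\sin\psi|\ge q_l^{-12}$ in each of the next $\lceil q_l^{11}\rceil$ rounds. By Lemma 2(b), its low agent then travels at most $4q_l^{-2}\le2^{-l}$ in these rounds.

Apply Lemma 11 with $h=h_l+2^{-l}$, $q=q_l$ and $v=w_{l+1}$. Except with probability $C/q_l$, its count is below $q_l^{11}$. Hence, during these rounds, either $t_{l+1}$ arrives, or $\tau$ arrives while $\sigma_{\min}<R$. The second alternative excludes $E$.

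The exceptional probabilities sum to at most $C/R$. Outside them, $E$ requires all $t_l$ to exist. If $t_l\to\infty$, then $\tau=\infty$. Otherwise $t_l$ is eventually constant, and a pair is stuck below height $R$. Both cases exclude $E$. ∎

### 5.3. Close Pairs Form and Move Slowly

An *encounter* is a time $t<\tau$ at which an agent of height at most $R/8$ has another within distance $w$. The next proof adds one agent, in the spirit of the Mecke formula [7].

**Lemma 13.** *The event $B$ that $S$ and $E$ hold and no encounter occurs has probability at most $C/(wR^2)$.*

*Proof.* On $B$, each of the $cR^2$ separated agents given by $S$ reaches distance $1$ from its start before $\tau$. Add $V_i$ to this initial part of its path. The resulting sets are disjoint, and each has area at least $w/8$. Their union $U$ lies in $\Omega$, by (G4), and has area at least $cwR^2$.

Add an independent uniform agent $n+1$, keeping the domain and all parameters unchanged. Suppose $B$ holds for the original agents and the new one starts in $U$, say in $p_i(t)+V_i$. By (G4) and Lemma 2(e), it stays still and changes nothing up to time $t$, when it is within $w$ of $i$. So the enlarged swarm has a first encounter, and every pair realizing it contains agent $n+1$.

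At most two agents can have this last property, so by exchangeability its probability is at most $2/(n+1)$. Since $\Omega$ has area $n$, we obtain $\Pr(B)\,cwR^2/n\le2/(n+1)$. ∎

Let $i,j$ realize the first encounter, with $i$ at height at most $R/8$, and write $d=d_{ij}$. Call a round *active* if it starts at or after that encounter, before $\min(T,\tau)$, and with $d>w_0$. Let $Y$ be the distance that $i$ travels in active rounds before $\tau$, with $Y=0$ if there is no encounter.

**Lemma 14.** $\mathbb E[Y\mathbf 1_{S\cap W}]\le CR^{0.8}\log^2R$.

*Proof.* Only motion in active rounds and before $\tau$ is considered. Put $\xi=R^{-2.5}$ and $\zeta=R^{-2}$, and while $d>0$ define
$$a_i=u_i\cdot(p_j-p_i)/d,\qquad a_j=u_j\cdot(p_i-p_j)/d .$$
An agent moves only when its value of $a$ is nonnegative, and $|\sin\psi|\le|a_i|+|a_j|$. Call its motion *steep* when its value of $a$ is at least $\xi$. Steep travel reduces $d$ at rate at least $\xi$, so the steep travel of both agents totals at most $w/\xi=R^{0.6}$.

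Call a round *exceptional* if both agents move in it and $|\sin\psi|\le3\xi$.

**Ordinary rounds.** Consider a nonexceptional round in which $i$ moves. Let $m=da_i$, and let $v_i,v_j$ be the speeds. Then $m'=-v_i+v_j\cos\psi$. For the function
$$f=\max\big(0,\min(m,\,2\xi d-m)\big),$$
we have almost everywhere
$$
f'\le\begin{cases}-v_i+v_j&\text{if }0\le a_i<\xi,\\ v_i+v_j&\text{if }\xi\le a_i\le2\xi,\\ 0&\text{otherwise.}\end{cases}
$$
In the first two cases any motion of $j$ is steep, since otherwise $|\sin\psi|\le3\xi$ and the round would be exceptional. Integrating, the nonsteep travel of $i$ is at most the initial value of $f$ plus the steep travel of both agents.

The initial value of $f$ is at most $w\xi$, and it vanishes except with probability $C\xi$. Hence ordinary rounds contribute at most $2w/\xi+CTw\xi^2\le CR^{0.6}$ in expectation.

**The number of exceptional rounds.** By (2), the headings in such a round are not nearly opposite. So $|u_i-u_j|\le4\xi$, and $|a_i+a_j|\le4\xi$ throughout the round. The case in which $|a_i|<2\zeta$ initially has probability at most $C\xi\zeta$ per round. Otherwise one of $a_i,a_j$ starts at $\zeta$ or above. We treat $a_i$; the other case is symmetric.

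Run the round with $j$ held motionless. Let $H$ be the event that $a_i$ starts at $\zeta$ or above and falls to $\zeta/2$ no later than the time $\tau$ of this run. Given the past, $H$ is independent of $u_j$. By Lemma 1, this run agrees with the true one until $j$ first moves. In the exceptional round under consideration, $a_i\le4\xi\le\zeta/2$ at that moment, so $H$ occurs. Given the past, such a round therefore has probability at most $C\xi\Pr(H)$.

On the other hand, with probability $\Pr(H)/2$, the event $H$ occurs and $j$ heads outward. The held run is then the true run up to $\tau$. Since $d^2(1-a_i^2)$ is constant while $j$ is motionless, $d^2$ shrinks by a factor of at most $1-\zeta^2/2$. Active rounds start with $w_0<d\le w$, so this happens at most $C\zeta^{-2}\log R$ times. Thus the number $N$ of exceptional rounds satisfies
$$\mathbb EN\le CT\xi\zeta+C\xi\zeta^{-2}\log R\le CR^{1.6}.$$

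**Travel in exceptional rounds.** By (G2), $i\in A$. On $S\cap W$, it has a motionless companion in each active round. By Lemma 2(c), the squares of its step lengths therefore sum to at most $k\log^2R$. By Cauchy–Schwarz, it travels at most $\sqrt{Nk}\log R$ in exceptional rounds. Taking expectations proves the lemma. ∎

### 5.4. Proof of Theorem 9

We first prove (3). By Lemmas 12 and 13, up to probability $CR^{-0.1}$ we may assume that $S$, $W$ and $E$ hold, that an encounter occurs, and that no time is $0$-tight.

Let $\tau_1<\tau$ be the first time at which $\sigma_{\min}\ge R/4$. Apply Lemma 11 with $h=R/4$, $q=4C_0$ and $v=w_0$. Every integer time before $\tau_1$ is counted, so $\tau_1\le T$ except with probability $CR^{-0.1}\log R$.

By (G2), the first encounter precedes $\tau_1$. Its agent $i$ must climb from height at most $R/8$ to height $R/4$ by time $\tau_1$. In the round of the encounter it travels at most $\log R$, because a companion is motionless. All later rounds of the climb are active, because no time is $0$-tight. Hence $Y\ge R/8-\log R$. By Lemma 14, this has probability at most $CR^{-0.2}\log^2R$, which proves (3).

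Summing over the height functions gives
$$\Pr(\tau<\infty)\le CR^{-0.1}\log R.$$
Suppose $\tau=\infty$. For the disc, Appendix B shows that the hull always contains the concentric disc of radius $(1-2\beta)\rho$. As $R\to\infty$ and $\beta$ is arbitrary, (b) follows. For the square, Appendix B shows that the hull always contains $[2R,L-2R]^2$. Agents interior to this square never move, and with probability tending to one there are at most $9RL$ others. Since $R$ is arbitrarily large, the containment and upper bounds in (a) follow.

For the lower bounds in (a), we may assume $\omega_n\le\log n$. Put $\lambda=2/(\omega_n(\log n)^{1/3})$ and $\bar x=\min(x,L-x)$, and work on $\{\tau=\infty\}$. By Appendix B, two agents that collide at $y\le\lambda$ have had $y<2\lambda$ since time zero. With probability tending to one, no agent starts in this strip with $\bar x\le100R$.

Each other agent in the strip travels at most $21R$, so its value of $\bar x$ changes by a factor of at most two. By (5) in Appendix B, it moves at most $20R\lambda/\bar x$ horizontally while in the strip. Colliding agents must therefore start within $40R\lambda/\bar x$ of each other horizontally, where $\bar x$ is the smaller of their initial values. The expected number of such pairs is at most
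$$C\int_{100R}^{L/2}\lambda^2\,\frac{R\lambda}{x}\,dx\le CR\lambda^3\log n\longrightarrow0 .$$

So, with probability tending to one, no collision occurs at $y\le\lambda$. By Theorem 3, the limiting hull then misses the strip $\{y\le\lambda\}$, whose area in $\Omega$ is $\lambda L$. Every agent starting in that strip moves, and with probability tending to one there are at least $\lambda L/2$ of them. ∎

## 6. Conclusion

The blind-zone of [1] cannot be removed. Without it, four or more agents at distinct points almost surely fail to gather, and a large uniform swarm in a square or a disc keeps almost all of its area. With it, the time needed by any fixed swarm of four or more agents grows like $1/\delta$ up to a logarithm.

Three quantitative questions remain open here. For a given start with $n\ge6$, we have not determined whether the logarithm in Theorem 8 is needed. The bounds for the square differ by a factor $(\log n)^{1/3}$. For the disc, we have not determined the rate at which the lost area tends to zero.

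## Appendix A. Proof of Lemma 1

The argument is a contraction estimate of the kind used for reflection problems [8]. Let $x_i,\tilde x_i$ be the distances travelled in a solution and in an $\eta$-approximate motion. Let $M$ be the maximum of $|x_i-\tilde x_i|$ over all agents and all times in the round. Since
$$g_i+x_i=\min_{j\ne i}\big[u_i\cdot(p_j(0)-p_i(0))+x_j\,u_i\cdot u_j\big],$$
we have $|g_i+x_i-\tilde g_i-\tilde x_i|\le2\eta+\kappa M$.

If $\tilde x_i-x_i>3\eta+\kappa M$, then $\tilde g_i<g_i-\eta$. So $s_i=1$ or $\tilde s_i=0$, and the difference cannot increase. If $x_i-\tilde x_i>3\eta+\kappa M$, then likewise $s_i=0$ or $\tilde s_i=1$. Hence $M\le3\eta+\kappa M$. This gives the stated estimate and, with $\eta=0$, uniqueness.

For existence, let $dt\to0$ in the time-stepping scheme and apply the Arzelà–Ascoli theorem. The limit obeys (1) because the conditions $g_i>0$ and $g_i<0$ are open. Held agents simply have $x_i=\tilde x_i=0$. ∎

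## Appendix B. Proof of Lemma 10

A moving agent has the whole hull in its closed front half-plane. All statements below apply up to time $\tau$.

**The disc.** While $o$ is in the hull, distances to $o$ do not increase, so the agents stay in $\Omega$. Every direction is within $\beta/2$ of one of the gradients. So, while the agents are in $\Omega$, the hull contains the concentric disc of radius $(1-2\beta)\rho\ge0.8\rho$. By continuity both statements persist, which gives (G1).

At any boundary point of the hull, all inward normals are within $\arccos0.8<\pi/4$ of the direction to $o$. A moving agent that minimizes $v\cdot p$ therefore has $v\cdot u_i>0$. Thus $\min_i v\cdot p_i$ is nondecreasing for every $v$, and the hulls are nested. Now (G2) and (G3) hold with $C_0=2/\beta$, since the diameter is at most $2R/\beta$.

For (G4), every earlier hull contains both $p_i(t)$ and the disc of radius $0.8\rho$. Each vector of $V_i$ is shorter than $1$ and makes an angle of at most $\arcsin(1/4)+o(1)$ with $o-p_i(t)$. It therefore leads from $p_i(t)$ into the interior of that hull.

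**The square.** Assume for now that all agents have coordinates at least $-1$ with respect to every corner. Each corner has an agent of height at most $R$, whose coordinates are at most $2R$. So the hull contains $Q=[2R,L-2R]^2$, which gives (G1).

Consider an agent at $(x,y)$ moving with heading $(u_x,u_y)$. Testing against the nearest point on the right side of $Q$ gives
$$u_x\ge-6R/L\qquad\text{if }x\le L/3.\tag{4}$$
If $y\le2R$ and $\bar x=\min(x,L-x)\ge5R$, test against $(x,3R)$ and $(x\pm(\bar x-2R),2R)$. This gives
$$u_y\ge0,\qquad|u_x|\le5Ru_y/\bar x\le u_y.\tag{5}$$
The symmetric statements hold at all four sides.

Sum, over the four sides, the minimum of $5R$ and the agent's signed distance to that side. A moving agent is not interior to $Q$, so by (4) and (5) this sum increases by at least $1/2$ per unit of travel. Its range has length at most $10R+2$. Hence every path has length at most $21R$.

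By (4), a coordinate that stays below $L/3$ decreases by at most $\iota=126R^2/L=o(1)$ in total. No coordinate can therefore reach $-1$, which justifies the initial assumption. The path bound and the bound on $\iota$ also give (G2).

For (G3), the coordinate perpendicular to $e$ has modulus at most $\sigma+2$. Comparing a minimizer of $u\cdot p$ with the lowest agent shows that its height satisfies
$$\sigma+2\le(\sigma_{\min}+2)\,\frac{1+\tan(1/q)}{1-\tan(1/q)}.$$
For $q\ge16$, this gives $\sigma\le\sigma_{\min}+3R/q$.

For (G4), let $z\in p_i(t)+V_i$ and $s\le t$. For large $n$, both coordinates of $z-p_i(s)$ lie in $[w/10-\iota,3]\subseteq[w/20,3]$. The ray from $p_i(s)$ through $z$ therefore enters the interior of $Q$ beyond $z$. So $z$ is interior to the hull at time $s$. ∎
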